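# Accuracy of rank approximation and its effect on a convex relaxation method for low-rank correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Pan build approximations of the rank function from probability densities and use them in a convex relaxation method. We ask what a more accurate approximation does to this method. We treat $n\times n$ correlation matrices with a nonredundant rank bound $2\le r<n$, exactly solved subproblems, and bounded nonincreasing densities with tail $O(1/u)$. The main finding is that the product of the $r$ leading eigenvalues can grow in one step only as much as the approximation error permits. For the approximation $t/(t^p+\varepsilon^p)^{1/p}$ with $p\ge1$, every infinite run is guaranteed a stationary accumulation point if and only if $\sum_k\varepsilon_k^p=\infty$. For $1-\exp(-t/\varepsilon)$ with $\varepsilon_k=c/\log(k+2)$, the condition is $c\ge n/r$. Near a regular local minimizer, suitable schedules give a linear rate for $p=1$, the rate $k^{-1/(p-1)}$ for $p>1$, and the rate $1/\log k$ in the exponential case. The last two rates cannot be improved unless the schedule is summable and the eigenvalue product approaches its limit from above. For a class of circulant data with circulant starting points, no schedule improves them.

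**Key Words:** rank constraint; approximation; convex relaxation; nearest low-rank correlation matrix; smoothing schedule; convergence rate

## 1 Introduction

Let $\Omega=\{X\in\mathbb S^n_+:\operatorname{diag}(X)=e\}$ be the set of correlation matrices. For an integer $2\le r<n$ and a twice continuously differentiable convex function $f:\mathbb S^n\to\mathbb R$, we study

$$\min\ f(X)\quad\text{s.t.}\quad \operatorname{rank}(X)\le r,\quad X\in\Omega. \tag{1}$$

The choice $f_C(X)=\frac12\|X-C\|^2$ gives the nearest low-rank correlation matrix problem. It has been treated by geometric optimization [6], sequential semismooth Newton steps [10] and penalty methods [3, 5].

Bi and Pan [2] approximate $\operatorname{rank}(X)$ by $\sum_iF(\lambda_i(X)/\varepsilon)$, where $F$ is the distribution function of a density on $\mathbb R_+$. This sum equals $\langle\Psi(\varepsilon,X),X\rangle$, where $\Psi(\varepsilon,\cdot)$ is the matrix function associated with $t\mapsto F(t/\varepsilon)/t$. Their Algorithm 3.1 freezes the first factor and solves

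$$\mathrm P(\varepsilon,X):\qquad \min\ f(Y)\quad\text{s.t.}\quad \langle\Psi(\varepsilon,X),Y\rangle=r,\quad Y\in\Omega .$$

A *schedule* is a positive sequence $\varepsilon_k\to0$. A *run* is an infinite sequence in $\Omega$, started at any index, in which $X^{k+1}$ solves $\mathrm P(\varepsilon_k,X^k)$ exactly.

One expects a closer approximation of the rank to give a better method, and this expectation motivates a related algorithm in [11]. Yet [2] finds $t/(t+\varepsilon)$ to be the least accurate of three functions compared, and then reports better objective values with it than with $t/\sqrt{t^2+\varepsilon^2}$. This suggests a question: *how does the accuracy of the approximation affect whether, and how fast, the method converges?*

We show that the answer is determined by the tail $T=1-F$. Call a schedule *reliable* if every run has a stationary accumulation point, for every $f$ for which the rank constraint is not redundant (Assumption (B) below). Our results give the following table.

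| Approximation | Tail $T(u)$ | Reliable schedules | Local rate |
|---|---|---|---|
| $\phi_1=t/(t+\varepsilon)$ | $\sim 1/u$ | exactly those with $\sum\varepsilon_k=\infty$ | linear |
| $\psi_p=t/(t^p+\varepsilon^p)^{1/p}$, $p>1$ | $\sim u^{-p}/p$ | exactly those with $\sum\varepsilon_k^p=\infty$ | $k^{-1/(p-1)}$ |
| $\varphi=1-\exp(-t/\varepsilon)$ | $\exp(-u)$ | $c/\log(k+2)$ is reliable iff $c\ge n/r$ | $1/\log k$ |

The rates are attained by suitable schedules near a regular local minimizer, and for $f_C$ regularity holds for almost every $C$. The two sublinear rates are also lower bounds for runs converging to such a point. The only possible exception is a summable schedule with $\lambda_1\cdots\lambda_r$ approaching its limit from above. Section 5 removes this exception for circulant data and circulant starting points. There, $\psi_2$ with a geometric schedule never converges to the solution, even when started at the solution.

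The convergence theorem of [2] assumes bounded multipliers, gives no rate, and does not distinguish between the approximations. For log-det reweighted least squares, Krämer [9] showed that decreasing the smoothing parameter too fast can produce a wrong limit, and he gave an adaptive rule for decreasing it. The product of the nonzero singular values also appears in his work, as the quantity selected by global minimizers. We know of no earlier criterion or rate for a reweighting method of this kind that is governed by the tail of the rank approximation. Our criterion for $\varphi$ has the form of Hajek's criterion for simulated annealing [7], although the method is deterministic and the proofs are unrelated.

We write $\|\cdot\|$ for the Frobenius norm and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ for the eigenvalues of $X$. Let $P_X$ be the orthogonal projector onto $r$ leading eigenvectors, and put

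$$[X]_r=P_XX,\qquad \tau(X)=\sum_{i>r}\lambda_i(X),\qquad v_j(X)=\prod_{i\le j}\lambda_i(X),\qquad h(X)=\log v_r(X).$$

We call $v_r$ the *volume*. The matrices of rank exactly $r$ in $\Omega$ form a smooth manifold $\mathcal M$. Implied constants do not depend on $\varepsilon$ or on the iterates, and $c$ denotes a positive constant that may change from line to line.

## 2 Volume inequality and the convex subproblem

Two assumptions are in force throughout.

**Assumption (A):** $F(u)=\int_0^u\rho$, where $\rho$ is a continuous nonincreasing probability density on $[0,\infty)$, and $T(u)=1-F(u)=O(1/u)$.

**Assumption (B):** no minimizer of $f$ over $\Omega$ has rank at most $r$.

Assumption (A) covers $\psi_p$ for $p\ge1$, where $\rho(u)=(1+u^p)^{-1-1/p}$ and $\psi_1=\phi_1$. It also covers $\varphi$, which [2] constructs but does not use in the algorithm.

Put $a=F(1)$, $b=\rho(0)$ and $w_\varepsilon(t)=F(t/\varepsilon)/t$, with $w_\varepsilon(0)=b/\varepsilon$. Then $\Psi(\varepsilon,X)=w_\varepsilon(X)$. Since $F$ is concave, $w_\varepsilon$ is nonincreasing and

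$$\frac{a}{t+\varepsilon}\le w_\varepsilon(t)\le\min\Big\{\frac1t,\frac b\varepsilon\Big\}. \tag{2}$$

When $\varepsilon$ and $X$ are understood, we write $\Psi=\Psi(\varepsilon,X)$ and $w_i=w_\varepsilon(\lambda_i(X))$, so that $w_1\le\dots\le w_n$.

**Lemma 2.1.** *Let $X,Y\in\Omega$ satisfy $\langle\Psi,Y\rangle\le r$, and put $\theta=\langle(I-P_X)\Psi,Y\rangle\in[0,r]$.*

**(a)** *$v_j(Y)\le(r/j)^j(w_1\cdots w_j)^{-1}$ for $1\le j\le n$.*

**(b)** *If $\lambda_r(X)\ge t>0$ and $T(t/\varepsilon)\le\frac12$, then*

$$h(Y)+(1-w_r/w_{r+1})\,\theta\ \le\ h(X)+2r\,T(t/\varepsilon). \tag{3}$$

**(c)** *We have*

$$\tau(Y)\le\langle I-P_X,Y\rangle\le\frac{\theta}{w_{r+1}},\qquad \|(I-P_X)\Psi Y\|^2\le \frac{nb\theta}{\varepsilon},\qquad \|\Psi Y\|^2\le \frac{nbr}{\varepsilon}.$$

**Proof.** We use the trace inequality $\langle A,Y\rangle\ge\sum_i\lambda_{n+1-i}(A)\lambda_i(Y)$ for symmetric matrices.

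(a) It gives $\sum_{i\le j}w_i\lambda_i(Y)\le r$. Now apply the arithmetic–geometric mean inequality.

(b) The $r$ smallest eigenvalues of $\Psi'=\Psi-(1-w_r/w_{r+1})(I-P_X)\Psi$ are still $w_1,\dots,w_r$. Using $x\ge1+\log x$, we get

$$r-(1-w_r/w_{r+1})\theta\ge\langle\Psi',Y\rangle\ge\sum_{i\le r}w_i\lambda_i(Y)\ge r+h(Y)-h(X)+\sum_{i\le r}\log F(\lambda_i(X)/\varepsilon).$$

Each term of the last sum is at least $-2T(t/\varepsilon)$.

(c) The first chain follows from the trace inequality and $(I-P_X)\Psi\succeq w_{r+1}(I-P_X)$. If $0\preceq A\preceq(b/\varepsilon)I$, then $\|AY\|^2\le n\operatorname{tr}(A^2Y)\le(nb/\varepsilon)\langle A,Y\rangle$. This gives the other two bounds. □

Inequality (3) does not involve $f$. Whatever the objective, the log-volume can rise in one step by at most a multiple of the error with which the rank is approximated.

To define stationarity, for $X\in\Omega$ consider the following projection on $\mathbb R^{n\times n}$ and its adjoint:

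$$\Pi_X(A)=A-\operatorname{Diag}(\operatorname{diag}A)X,\qquad \Pi_X^*(A)=A-\operatorname{Diag}(\operatorname{diag}(AX)).$$

Put $R(X)=\Pi_X(\nabla f(X)X)$. We call $X\in\Omega$ *stationary* if $\operatorname{rank}(X)\le r$ and $R(X)=0$. This is the first-order condition for minimizing $f(VV^T)$ over $n\times r$ matrices $V$ with unit rows, as in [6].

Call $E$ *admissible* at $X$ if $\operatorname{diag}(EX)=0$. Every $\Pi_X^*(A)$ is admissible, and $\langle A,E\rangle=\langle\Pi_X(A),E\rangle$ for admissible $E$. For bounded admissible $E$ and small $s$, rescale $(I+sE)X(I+sE)^T$ to have unit diagonal. The result is

$$X_E(s)=(I+B)X(I+B)^T\in\Omega,\qquad B=sE+O(s^2), \tag{4}$$

and it has the same rank as $X$. For any matrix $B$, (2) gives $\|\Psi[X]_r\|\le\sqrt r$ and

$$\langle\Psi,(I+B)[X]_r(I+B)^T\rangle=\sum_{i\le r}F(\lambda_i(X)/\varepsilon)+2\langle\Psi[X]_r,B\rangle+O(\|B\|^2/\varepsilon). \tag{5}$$

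**Lemma 2.2.** *The following hold for $X\in\Omega$ when $\lambda_{r+1}(X)+\varepsilon$ is sufficiently small.*

**(a)** *$\mathrm P(\varepsilon,X)$ has the same solutions as the problem with the constraint $\langle\Psi,Y\rangle\le r$.*

**(b)** *Every solution $Y$ minimizes $\alpha f+\mu\langle\Psi,\cdot\rangle$ over $\Omega$ for some $\alpha,\mu\ge0$, not both zero. Moreover, with $y=\operatorname{diag}((\alpha\nabla f(Y)+\mu\Psi)Y)$,*

$$(\alpha\nabla f(Y)+\mu\Psi-\operatorname{Diag}y)\,Y=0,\qquad\text{that is,}\qquad \alpha R(Y)+\mu\Pi_Y(\Psi Y)=0. \tag{6}$$

**(c)** *Fix $M\ge0$. If $\lambda_{r+1}(X)\le M\varepsilon$, $\varepsilon$ is small enough and $\operatorname{rank}(Y)>r$, then we may take $\alpha=1$, and*

$$\mu=O(\varepsilon),\qquad \|R(Y)\|=O(\sqrt\varepsilon),\qquad \tau(Y)=O(\varepsilon).$$

**Proof.** (a) By (B) and compactness, $\tau\ge\gamma>0$ on the set of minimizers of $f$ over $\Omega$. Each such minimizer $Z$ satisfies

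$$\langle\Psi,Z\rangle\ge w_{r+1}\tau(Z)\ge \frac{a\gamma}{\lambda_{r+1}(X)+\varepsilon}>r.$$

By convexity, the inequality constraint is therefore active at every solution.

(b) The first claim is the convex Fritz John condition for the inequality problem. Since $I\in\Omega$ is positive definite, the KKT conditions for minimizing over $\Omega$ hold. They give the first equation in (6) for some $y$, and taking diagonals identifies $y$.

(c) The range of $Y$ contains a unit vector $z$ with $P_Xz=0$. Lemma 2.1(c) gives $y=O(\alpha+\mu\varepsilon^{-1/2})$. Hence, by (2) and (6),

$$\frac{a\mu}{(M+1)\varepsilon}\le\mu z^T\Psi z=z^T(\operatorname{Diag}y-\alpha\nabla f(Y))z=O(\alpha+\mu\varepsilon^{-1/2}).$$

For small $\varepsilon$ this forces $\mu=O(\alpha\varepsilon)$, and so $\alpha>0$. The other bounds follow from (6) and Lemma 2.1(c). □

The next lemma is analogous to the Cauchy decrease of a trust-region method. The role of the radius is played by

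$$\eta(\varepsilon)=T\Big(\frac{n}{r\varepsilon}\Big)=O(\varepsilon).$$

**Lemma 2.3.** *If $\varepsilon$ is small and $X\in\Omega$ has rank at most $r$, then $\mathrm P(\varepsilon,X)$ is solvable, and its solutions satisfy*

$$f(Y)\le f(X)-c\,\|R(X)\|\min\{\|R(X)\|,\eta(\varepsilon)\}.$$

**Proof.** Since $\lambda_r(X)\le n/r$, we have $\langle\Psi,X\rangle\le r-\eta(\varepsilon)$. By Lemma 2.2(a), the subproblem is solvable and $f(Y)\le f(X)$.

If $R(X)\ne0$, take $E=-\Pi_X^*(R(X))/\|R(X)\|$. Then (4) and (5) give

$$\langle\Psi,X_E(s)\rangle\le r-\eta(\varepsilon)+O(s+s^2/\varepsilon),\qquad f(X_E(s))=f(X)-2s\|R(X)\|+O(s^2).$$

Let $s$ be a small fixed multiple of $\min\{\|R(X)\|,\eta(\varepsilon)\}$. Since $\eta(\varepsilon)=O(\varepsilon)$, the point $X_E(s)$ satisfies the inequality constraint, and it gives the stated decrease. □

## 3 Reliable schedules

**Theorem 3.1.** *Let $\{\varepsilon_k\}$ be a schedule.*

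**(a)** *If $\sum_kT\big(n/(r\varepsilon_k)\big)=\infty$, then every run has a stationary accumulation point. In particular, the limit of a convergent run is stationary.*

**(b)** *Suppose that $\sum_kT(t/\varepsilon_k)<\infty$ for some $t\in(0,n/r)$. Then there are an index $k_0$ and a nonempty open set $\mathcal U\subset\mathcal M$ with the following property. For $f=f_C$ with any $C$ close enough to $I$, and for any $X^{k_0}\in\mathcal U$, all subproblems are solvable and the run has no stationary accumulation point.*

**Proof.** (a) Choose $M$ such that $q=r/((r+1)F(M))<1$, and let $J=\{k:\lambda_{r+1}(X^k)\le M\varepsilon_k\}$. For $k\notin J$, Lemma 2.1(a) gives

$$v_{r+1}(X^{k+1})\le q^{r+1}v_{r+1}(X^k).$$

If $J$ were finite, we would get $M\varepsilon_k<v_{r+1}(X^k)^{1/(r+1)}=O(q^k)$ for large $k$. This contradicts $\sum\eta(\varepsilon_k)=\infty$, so $J$ is infinite.

Suppose that $\operatorname{rank}(X^{k+1})>r$ for infinitely many $k\in J$. By Lemma 2.2(c), $\|R\|+\tau\to0$ along a subsequence, and compactness gives the result.

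Otherwise, every large $k\in J$ has $\operatorname{rank}(X^{k+1})\le r$, and hence $k+1\in J$. Thus all late iterates have rank at most $r$. If $\liminf\|R(X^k)\|>0$, Lemma 2.3 gives $f(X^{k+1})\le f(X^k)-c\eta(\varepsilon_k)$ for all large $k$. This is impossible because $f$ is bounded on $\Omega$.

(b) First let $C=I$. A stationary point satisfies $X^2=DX$ with $D$ diagonal, so $X$ commutes with $D$. Up to a permutation, $X$ is therefore a direct sum of multiples of projectors (compare [1]). A block of order $m$ and rank $j$ has trace $m$, so its nonzero eigenvalue is $m/j$. Hence the stationary points have only finitely many spectra.

Put $G(X)=\|X\|^2-n^2/r$ and $h^\circ=r\log(n/r)$. For $X\in\Omega$ of rank at most $r$,

$$G(X)=\sum_{i\le r}(\lambda_i(X)-n/r)^2.$$

Fix $\delta>0$ such that $\sqrt{2\delta}<n/r-t$ and no stationary point has $0<G\le2\delta$. By the Schur–Horn theorem, every nonnegative vector with sum $n$ is the spectrum of a correlation matrix. So for some $\kappa>0$ the set

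$$\mathcal U=\{X\in\mathcal M:\ G(X)<\delta,\ h(X)<h^\circ-2\kappa\}$$

is nonempty. The compact set

$$\mathcal K=\{X\in\Omega:\ G(X)\le2\delta,\ h(X)\le h^\circ-\kappa\}$$

contains no stationary point for $C=I$. Hence there is $\beta>0$ such that $\|R\|+\tau\ge\beta$ on $\mathcal K$ for all $C$ near $I$.

For $C$ near $I$, Assumption (B) holds and the constants of Lemma 2.2 are uniform. We also require $\|C-I\|\le\delta/(4n)$. Choose $k_0$ so that $\varepsilon_k$ is small for all $k\ge k_0$ and $2r\sum_{k\ge k_0}T(t/\varepsilon_k)\le\kappa$.

Suppose that $X^{k_0},\dots,X^k\in\mathcal K\cap\mathcal M$. These matrices have $\lambda_r>t$. By Lemma 2.3, $X^{k+1}$ exists and $f_C(X^{k+1})\le f_C(X^{k_0})$. Therefore

$$G(X^{k+1})\le G(X^{k_0})+2\langle C-I,X^{k+1}-X^{k_0}\rangle\le2\delta.$$

Summing (3) gives $h(X^{k+1})\le h(X^{k_0})+\kappa$, so $X^{k+1}\in\mathcal K$. A rank above $r$ would make $\|R\|+\tau<\beta$, by Lemma 2.2(c). A rank below $r$ is excluded by $G\le2\delta$. By induction, the run stays in $\mathcal K\cap\mathcal M$, and $\mathcal K$ contains no stationary point. □

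**Corollary 3.1.** *For $\psi_p$ with $p\ge1$, a schedule is reliable if and only if $\sum_k\varepsilon_k^p=\infty$. For $\varphi$, the schedule $\varepsilon_k=c/\log(k+2)$ is reliable if and only if $c\ge n/r$. If $\rho$ has bounded support, no schedule is reliable.*

**Proof.** In the first case $T(t/\varepsilon)\asymp\varepsilon^p$ for each $t>0$. In the second, $T(t/\varepsilon_k)=(k+2)^{-t/c}$. In the third, $T(t/\varepsilon_k)=0$ for large $k$. □

**Remark 3.1.** For small $\varepsilon_k$, a subproblem can be infeasible only if $\operatorname{rank}(X^k)>r$. If one then takes $X^{k+1}$ to be any correlation matrix of rank at most $r$, the proof of part (a) is unchanged.

**Remark 3.2.** Part (b) does not contradict [2, Theorem 3.1]. In these runs $\|R\|\ge\beta$, so (6) with $\alpha=1$ gives $\mu_k\ge c\sqrt{\varepsilon_k}$. Then $\|\mu_k\Psi(\varepsilon_k,X^k)\|\to\infty$, and the bounded multipliers assumed there do not exist.

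## 4 Rate of convergence

We call $X^*\in\mathcal M$ a *regular local minimizer* if, at $X^*$,

- $f|_{\mathcal M}$ has zero gradient and positive definite Hessian, and
- $h|_{\mathcal M}$ has nonzero gradient.

**Remark 4.1.** For $f_C$ and almost every $C$ satisfying (B), all local minimizers of (1) are regular. They have rank $r$, since a local minimizer of lower rank minimizes $f$ over $\Omega$ [8]. For almost every $C$, the squared distance from $C$ has only nondegenerate critical points on $\mathcal M$ [12, Theorem 6.6]. Finally, $\det(V^TV)$ is nonconstant and analytic on the connected manifold $(S^{r-1})^n$. So the critical points of $h|_{\mathcal M}$ form a null subset of $\mathcal M$, and the affine normal spaces at these points cover only a null set of matrices $C$.

Fix a regular local minimizer $X^*$, and write

$$d(X)=\|X-X^*\|,\qquad f^*=f(X^*),\qquad h^*=h(X^*),\qquad Q(X)=\Pi_X(P_X).$$

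Near $X^*$, the function $h$ is Lipschitz and $P_X$ is continuous. For $Y\in\Omega$ near $X^*$, let $\widetilde Y=D[Y]_rD\in\mathcal M$, where the positive diagonal matrix $D$ restores the unit diagonal. This is the modified principal component analysis used in [2].

**Lemma 4.1.** **(a)** *Locally uniformly in $Z\in\mathcal M$, and for all real $\alpha,\mu$, the gradient of $(\alpha f+\mu h)|_{\mathcal M}$ at $Z$ has norm comparable to $\|\alpha R(Z)+\mu Q(Z)\|$.*

**(b)** *We have $Q(X^*)\neq0$. For $Z\in\mathcal M$ near $X^*$, $\|R(Z)\|\asymp d(Z)$ and $f(Z)-f^*\asymp d(Z)^2$.*

**(c)** *For $Y\in\Omega$ near $X^*$, we have $D=I+O(\tau(Y))$, $\|\widetilde Y-Y\|=O(\tau(Y))$ and $d(Y)=O(\|R(Y)\|+\tau(Y))$.*

**Proof.** Put $A=\alpha R(Z)+\mu Q(Z)$. For admissible $E$, the matrix $W=EZ+ZE^T$ is tangent to $\mathcal M$. The derivative of $\alpha f+\mu h$ along $W$ is

$$2\langle\alpha\nabla f(Z)Z+\mu P_Z,E\rangle=2\langle A,E\rangle.$$

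Every tangent vector $W$ arises in this way from $E=(I-\frac12P_Z)WZ^\dagger$, which gives the upper bound in (a). The choice $E=\Pi_Z^*(A)$ gives the lower bound. Part (b) follows from (a) and regularity. Part (c) follows from $\|Y-[Y]_r\|\le\tau(Y)$, part (b), and the Lipschitz continuity of $R$. □

### 4.1 Lower bound

The lower bound comes from two competing effects. By (3), lost volume can be recovered quickly only if $\varepsilon$ is large. The next lemma shows that a step with parameter $\varepsilon$ itself leaves a volume deficit of order $\varepsilon$.

**Lemma 4.2.** *Suppose that $T(u)=o(1/u)$. There is $\delta>0$ such that, whenever $Y$ solves $\mathrm P(\varepsilon,X)$ and $\varepsilon,d(X),d(Y)\le\delta$,*

$$h(Y)\le\max\{h(X),h^*\}-\delta\varepsilon .$$

**Proof.** Otherwise there is a sequence of triples $(\varepsilon,X,Y)\to(0,X^*,X^*)$ with

$$h(Y)\ge\max\{h(X),h^*\}-o(\varepsilon). \tag{7}$$

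By (2), $w_r/w_{r+1}\to0$. Then (3), (7) and the assumption on $T$ give $\theta=o(\varepsilon)$. Lemma 2.1(c) yields $\tau(Y)=o(\varepsilon)$ and $(I-P_X)\Psi Y\to0$. Since $P_X\Psi\to(X^*)^\dagger$, it follows that $\Psi Y\to P_{X^*}$. So (6) becomes

$$\alpha R(Y)+\mu\,(Q(X^*)+o(1))=0 .$$

As $Q(X^*)\ne0$, we may take $\alpha=1$, and then $\mu\to0$. Moreover,

$$\mu\ge c\varepsilon. \tag{8}$$

Indeed, if $\mu/\varepsilon\to0$ along a subsequence, then $\mu\Psi\to0$. By Lemma 2.2(b), $X^*$ would then minimize $f$ over $\Omega$, contrary to (B).

Consequently $\|\widetilde Y-Y\|=o(\mu)$ and $R(\widetilde Y)+\mu Q(\widetilde Y)=o(\mu)$. Take a chart of $\mathcal M$ centred at $X^*$. Let $x$ be the coordinates of $\widetilde Y$, let $H\succ0$ be the Hessian of $f$ at the origin, and let $g\ne0$ be the gradient of $h$ there. Lemma 4.1(a) gives

$$Hx+\mu g=o(\|x\|+\mu),$$

so $x=-\mu H^{-1}g+o(\mu)$. Therefore

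$$h(Y)=h^*-\mu\,g^TH^{-1}g+o(\mu)\le h^*-c\varepsilon,$$

which contradicts (7). □

**Lemma 4.3.** *Suppose that a run converges to a point $X^*\in\mathcal M$, not necessarily regular, and that for some $\delta>0$,*

$$h(X^{k+1})\le h(X^*)-\delta\varepsilon_k\quad\text{for all large }k. \tag{9}$$

*Put $d_k=\|X^k-X^*\|$.*

**(a)** *For some $c>0$ and all large $k$, we have $0<c\,d_k\le k\,T(c/d_k)$. In particular, $d_k\ge ck^{-1/(p-1)}$ for $\psi_p$ with $p>1$, and $d_k\ge c/\log k$ for $\varphi$.*

**(b)** *If $T(u)=o(1/u)$, there is no $q<1$ such that $\varepsilon_{k+1}\le q\varepsilon_k$ for all large $k$.*

**Proof.** Put $\Delta_k=h(X^*)-h(X^k)$ and $t=\lambda_r(X^*)/2$. There are $k_1$ and $L$ such that, for $k\ge k_1$, we have $0<\Delta_k\le Ld_k$. By (3) and (9), we may also assume that

$$\Delta_k-\Delta_{k+1}\le2rT(t/\varepsilon_k)\le2rT(t\delta/\Delta_{k+1}). \tag{10}$$

(a) Take $k$ so large that $2Ld_k<\Delta_{k_1}$. Let $j$ be the last index in $[k_1,k)$ with $\Delta_j>2Ld_k$. Summing (10) from $j$ to $k-1$ gives

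$$Ld_k<\Delta_j-\Delta_k\le2rk\,T\big(t\delta/(2Ld_k)\big).$$

This is the first claim. For $\psi_p$ it gives $d_k=O(kd_k^p)$. For $\varphi$ it gives $d_k\exp(c/d_k)=O(k)$. The two stated bounds follow.

(b) For such a schedule, (9) and (10) would give

$$\delta\varepsilon_k\le\Delta_{k+1}\le2r\sum_{j>k}T(t/\varepsilon_j)=o(\varepsilon_k),$$

which is impossible. □

**Theorem 4.1.** *Suppose that $T(u)=o(1/u)$ and that a run converges to a regular local minimizer $X^*$. If $\sum_k\varepsilon_k=\infty$, or if $h(X^k)\le h(X^*)$ for infinitely many $k$, then both conclusions of Lemma 4.3 hold.*

**Proof.** Lemma 4.2 gives $\Delta_{k+1}\ge\min\{\Delta_k,0\}+\delta\varepsilon_k$ for large $k$. If $\Delta_k<0$ for all large $k$, summation gives $\sum\varepsilon_k<\infty$, and both alternatives fail. So $\Delta_k\ge0$ for some large $k$, and (9) follows by induction. □

### 4.2 Matching upper bound

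**Theorem 4.2.** *Let $X^*$ be a regular local minimizer. There are $\kappa,\bar\varepsilon>0$ with the following property. Suppose that*

$$\varepsilon_0\le\bar\varepsilon,\qquad 0\le\varepsilon_k-\varepsilon_{k+1}\le\kappa\,\eta(\varepsilon_k),\qquad X^0\in\mathcal M,\qquad d(X^0)\le\varepsilon_0 .$$

*Then all subproblems are solvable, and $d(X^k)=O(\varepsilon_k)$.*

**Proof.** We choose a large constant $K$, then a small $\kappa$, and then a small $\bar\varepsilon$. Implied constants do not depend on $K$. Let $N$ be a fixed neighbourhood of $X^*$ in which Lemma 4.1 applies. Call $X\in\Omega$ *good for $\varepsilon$* if one of the following holds:

(I) $X\in\mathcal M\cap N$ and $f(X)-f^*\le K^2\varepsilon^2$;

(II) $d(X)\le K^{2/3}\varepsilon$ and $\tau(X)\le\varepsilon^{3/2}$.

In either case $d(X)=O(K\varepsilon)$ and $\tau(X)\le\varepsilon$. The point $X^0$ is good for $\varepsilon_0$.

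Let $X$ be good for $\varepsilon=\varepsilon_k$, and put $\varepsilon'=\varepsilon_{k+1}$. Since $\eta(\varepsilon)=O(\varepsilon)$, we have $\varepsilon'\ge\varepsilon/2$. We show that $\mathrm P(\varepsilon,X)$ is solvable and that each solution $Y$ is good for $\varepsilon'$.

*Step 1: a solution exists, and $f(Y)-f^*\le K^2\varepsilon'^2$.*

In case (I), this is immediate from Lemma 2.3 if $f(X)-f^*\le K^2\varepsilon^2/4$. Otherwise $\|R(X)\|\ge cK\varepsilon\ge\eta(\varepsilon)$. Lemma 2.3 then gives, provided $2K\kappa\le c$,

$$f(Y)-f^*\le K^2\varepsilon^2-cK\varepsilon\,\eta(\varepsilon)\le K^2(\varepsilon-\kappa\eta(\varepsilon))^2\le K^2\varepsilon'^2 .$$

In case (II), put $E=-\Pi_{\widetilde X}^*(Q(\widetilde X))$, $s=\varepsilon^{5/4}$ and $Z=\widetilde X_E(s)\in\mathcal M$. By (4) and Lemma 4.1(c),

$$Z=(I+B)[X]_r(I+B)^T,\qquad B=sE+O(\varepsilon^{3/2}).$$

Since $\Psi[X]_r\to P_{X^*}$ as $\varepsilon\to0$, formula (5) gives

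$$\langle\Psi,Z\rangle\le r-2s\|Q(X^*)\|^2+o(s)\le r.$$

Also $d(Z)=O(K^{2/3}\varepsilon)$, so $f(Z)-f^*=O(K^{4/3}\varepsilon^2)$. This is at most $K^2\varepsilon'^2$ for large $K$. Now apply Lemma 2.2(a).

*Step 2: $Y\to X^*$ as $\varepsilon\to0$, uniformly over good $X$.*

Lemma 2.1(c) gives $\langle I-P_X,Y\rangle=O(\varepsilon)$. So any limit $\bar Y$ of such solutions has its range inside that of $X^*$, and $f(\bar Y)\le f^*$ by Step 1. The segment $[X^*,\bar Y)$ then lies in $\mathcal M$, and $f\le f^*$ on it by convexity. Lemma 4.1(b) forces $\bar Y=X^*$. In particular, $Y\in N$ and $\operatorname{rank}(Y)\ge r$ for small $\varepsilon$.

*Step 3: $Y$ is good for $\varepsilon'$.*

If $\operatorname{rank}(Y)=r$, then $Y$ satisfies (I). Otherwise, Lemma 2.2(c) gives $\alpha=1$ and $\mu=O(\varepsilon)$. By (3) and the Lipschitz continuity of $h$,

$$\theta=O(K\varepsilon+d(Y)).$$

Lemma 2.1(c) gives $\tau(Y)=O(\varepsilon\theta)$ and $\|\Psi Y\|=O(1+\sqrt{\theta/\varepsilon})$. Using (6), Lemma 4.1(c) and $\theta\le r$, we obtain

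$$d(Y)=O(\varepsilon+\sqrt{\varepsilon\theta})=O\Big(\varepsilon+\sqrt{K\varepsilon^2+\varepsilon\,d(Y)}\Big).$$

Hence $d(Y)=O(\sqrt K\,\varepsilon)$ and $\tau(Y)=O(K\varepsilon^2)$. For large $K$ and small $\bar\varepsilon$, this is (II) for $\varepsilon'$. □

**Corollary 4.1.** *In Theorem 4.2, take $\varepsilon_{k+1}=\varepsilon_k-\kappa\eta(\varepsilon_k)$. Then $X^k\to X^*$ R-linearly for $\phi_1$, at rate $O(k^{-1/(p-1)})$ for $\psi_p$ with $p>1$, and at rate $O(1/\log k)$ for $\varphi$. If $h(X^0)\le h(X^*)$ and $\bar\varepsilon$ is small enough, the last two orders are exact.*

**Proof.** For $\phi_1$ we have $\eta(\varepsilon)\asymp\varepsilon$, so $\varepsilon_k$ decreases geometrically. For $\psi_p$, the sequence $\varepsilon_k^{1-p}$ increases by at least a fixed amount in each step. For $\varphi$, the same is true of $\exp(n/(r\varepsilon_k))$. This gives the upper bounds.

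For small $\bar\varepsilon$, Lemma 4.2 applies at every step. It gives $h(X^k)\le h^*$ for all $k$, so Theorem 4.1 applies. □

## 5 Nearest low-rank correlation matrix with circulant data

For circulant data, the lower bound needs no condition on the schedule or on the volumes of the iterates.

**Proposition 5.1.** *Let $f=f_C$, where $C$ is a circulant correlation matrix whose eigenvalues $\xi_1\ge\dots\ge\xi_n$ satisfy $\xi_1>\xi_r>\xi_{r+1}>0$. Put $\sigma=\frac1r\sum_{i>r}\xi_i$.*

**(a)** *Problem (1) has the unique solution $X^*=[C+\sigma I]_r$, and it is regular.*

**(b)** *For every schedule, every run that starts at a circulant matrix and converges to $X^*$ satisfies (9), and hence the conclusions of Lemma 4.3.*

**Proof.** Assumption (B) holds because $C\in\Omega$ has rank above $r$.

(a) Put $A=C+\sigma I$. On $\Omega$, the functions $f_C$ and $f_A$ differ by a constant. The matrix $X^*$ is circulant with trace $n$, so it lies in $\Omega$.

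Let $s=(\xi_r+\sigma)/(\xi_{r+1}+\sigma)>1$. By the Eckart–Young theorem, $X^*$ is a best rank-$r$ approximation of $X^*+s(A-X^*)$. Thus $\|X-X^*\|^2\ge2s\langle X-X^*,A-X^*\rangle$ for every feasible $X$, and so

$$f_C(X)-f_C(X^*)\ge\tfrac12(1-1/s)\|X-X^*\|^2 .$$

This gives uniqueness and a positive definite Hessian. Also $Q(X^*)=P_{X^*}-\frac rnX^*\neq0$, because $\xi_1>\xi_r$. By Lemma 4.1(a), $X^*$ is regular.

(b) Each subproblem has a unique solution, so invariance under cyclic shifts keeps all iterates circulant. They are diagonal in a common real Fourier basis, which we order according to the $\xi_i$.

For large $k$, let $x_i$, $z_i$ and $x_i^*=\xi_i+\sigma$, $i\le r$, be the first $r$ diagonal entries of $X^k$, $X^{k+1}$ and $X^*$ in this basis. Put $\omega_i=w_{\varepsilon_k}(x_i)$, so that $\omega_i\to1/x_i^*$. The vector $y$ in (6) is the diagonal of a circulant matrix, so $y=y_0e$. Hence

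$$\alpha(z_i-\xi_i)+\mu\omega_i=y_0\qquad(i\le r).$$

The $\omega_i$ are not all equal, so we may take $\alpha=1$. The argument for (8) then gives $\mu\ge c\varepsilon_k$.

Let $\bar\omega$ be the mean of the $\omega_i$. Since $\sum_{i\le r}z_i\le n=\sum_{i\le r}x_i^*$, we get $z_i-x_i^*\le-\mu(\omega_i-\bar\omega)$. By concavity of the logarithm,

$$h(X^{k+1})-h(X^*)\le\sum_{i\le r}\frac{z_i-x_i^*}{x_i^*}\le-\mu\sum_{i\le r}\frac{\omega_i-\bar\omega}{x_i^*}.$$

The last sum tends to $r$ times the variance of the numbers $1/x_i^*$, which is positive. This proves (9). □

**Example 5.1.** Let $n=4$ and $r=3$, and let $C$ be circulant with first row $(1,\frac12,\frac14,\frac12)$. Its eigenvalues are $\frac94,\frac34,\frac34,\frac14$, and those of $X^*$ are $\frac73,\frac56,\frac56,0$.

The starting point prescribed in [2] is a multiple of $[C]_3$, so it is circulant. The schedules used there satisfy $\varepsilon_{k+1}\le0.95\,\varepsilon_k$. By Lemma 4.3(b), the method with $\psi_2$ does not converge to the solution, whatever $\varepsilon_0$ is. The same holds for every geometric ratio, and also if one starts at $X^*$ itself. With $\phi_1$, a small $\varepsilon_0$ and a fixed ratio close to $1$, Theorem 4.2 gives linear convergence from all points of $\mathcal M$ within $\varepsilon_0$ of $X^*$.

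## 6 Conclusion

In the convex relaxation method of Bi and Pan, the error of the rank approximation limits how fast the volume of the iterates can grow. We derived from this a sharp criterion for reliable schedules, and matching local rates under the conditions of Section 4. The results concern exact infinite runs. They offer a mechanism for the advantage of $\phi_1$ over $\psi_2$ reported in [2], whose computations use inexact solves and finite stopping rules.

Three questions remain open.

- Theorem 3.1(a) provides one stationary accumulation point. Are all accumulation points stationary?
- Do the runs excluded from Theorem 4.1 come only from a null set of starting points?
- What are the corresponding results for $\psi_p$ with $p<1$, and for the penalized iteration that extends the log-det heuristic [4]?
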